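# A Short Proof of the Error Bounds for Feature Selection in Latent Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kansabanik and Barbu select features by their signal-to-noise ratio (SNR) in a fitted latent factor model. Their main theorem bounds the error of the estimated signal variances under probabilistic PCA, and its proof rests on a dimension-free concentration theorem for covariance matrices. This paper gives a self-contained proof that uses only the chi-square tail bound, a net of the sphere and the min-max principle. The resulting bound is stronger, and it implies their feature recovery guarantee. A separate short argument proves their rate for latent factor analysis in finite-sample form, without the asymptotic theory of Bai and Li.

## I. Introduction

A latent factor model splits the variance of each feature into a signal part, explained by a few common factors, and a noise part. Kansabanik and Barbu [1], [2] keep the features for which the estimated ratio of these parts is largest. The guarantees for this rule depend on how accurately the signal variances are estimated.

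The main result of [1], its Theorem 4, bounds this error for probabilistic PCA (PPCA) in terms of the effective rank of the covariance $\Sigma$. Its proof compares sample and population eigenvalues through $\|\hat\Sigma-\Sigma\|$. That norm is then controlled by a theorem of Zhivotovskiy [3], which carries most of the difficulty.

This paper avoids that norm. Apart from a single sample variance, the error involves only the discarded eigenvalues, whose population values all equal the noise variance $\sigma^2$. If they are compared multiplicatively, the dimension $d$ enters only through $d\sigma^2$, which is at most $\operatorname{tr}\Sigma$. An elementary dimension-dependent estimate therefore already gives the effective-rank bound.

The contributions are as follows.

- A short proof of [1, Theorem 4] that quotes no concentration theorem. It removes the first term of that bound and lowers the constant $160/3$ to $12$.
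- A recovery guarantee that implies [1, Corollary 1] and does not involve $\|\Sigma\|$.
- A direct proof of the rate for latent factor analysis (LFA) in [1, Theorem 5], valid at finite sample sizes. The PPCA results do not depend on this part.

## II. Related Work

### A. Covariance Concentration

Sharp effective-rank bounds for $\|\hat\Sigma-\Sigma\|$ were proved by Koltchinskii and Lounici [4] using generic chaining. Van Handel [5] gave a proof in expectation by Gaussian comparison. Zhivotovskiy [3] obtained explicit constants from entropy duality and truncated Gaussian measures. We need none of these results. We use only the chi-square bound of Laurent and Massart [6] and the textbook net argument [7], and we reprove both.

### B. Eigenvalue Bounds and PPCA

The multiplicative comparison of eigenvalues goes back to Ostrowski [8]. It was applied to sample covariances by Ostrovskii and Rudi [9] and by Barzilai and Shamir [10]. Hu and Wang [11] bound the error of the PPCA noise estimate for $n>d$, with a term that depends on the eigengap.

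The closest work is [1], which contains the only earlier proof of the main theorem that we know. We keep its idea of separating the sample variance from a residual. Our contribution is to bound that residual on the scale of the noise, which makes the dimension-free theory unnecessary.

### C. Likelihood Analysis of LFA

The LFA rate in [1] is deduced from the large-$(n,d)$ theory of Bai and Li [12]. We instead compare the likelihood at the estimate with the likelihood at the truth, a standard device used for example in [13]. Wu, Qin and Zhu [14] analyze the likelihood of diagonal plus low-rank models when the spectrum of $\Sigma$ is bounded, which excludes the pervasive factors assumed in [1]. Our way of isolating a noise variance is a quantitative relative of the identification argument of Anderson and Rubin [15].

## III. Signal to Noise Ratio (SNR) for Feature Selection

### A. Notations

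We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The diagonal part of a matrix $A$ is $D(A)$, and $e_i$ is the $i$-th coordinate vector. The effective rank is $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|\ge1$.

### B. Low-rank Generative Models

As in the analysis of [1], the observations $x_1,\dots,x_n$ are i.i.d. $\mathcal N(0,\Sigma)$, where
$$\Sigma=WW^\top+\Psi,\qquad W\in\mathbb R^{d\times r},\quad r<d,\qquad \Psi=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)\succ0 .$$
The sample covariance $\hat\Sigma=\frac1n\sum_k x_kx_k^\top$ has eigenvalues $l_1\ge\dots\ge l_d$ and orthonormal eigenvectors $u_1,\dots,u_d$.

**Parameter estimation for PPCA.** Here $\Psi=\sigma^2I$, and the estimates of Tipping and Bishop [16] are
$$\hat\sigma^2=\frac1{d-r}\sum_{j>r}l_j,\qquad \hat W\hat W^\top=\sum_{j\le r}(l_j-\hat\sigma^2)u_ju_j^\top. \tag{1}$$

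**Parameter estimation for LFA.** As in [12], $(\hat W,\hat\Psi)$ is a constrained maximum likelihood estimate. It minimizes
$$\ell(M)=\ln\det M+\operatorname{tr}(M^{-1}\hat\Sigma),\qquad M=\hat W\hat W^\top+\hat\Psi,$$
over $d\times r$ matrices $\hat W$ and diagonal $\hat\Psi$ with entries $\hat\sigma_i^2\in[\sigma_{\min}^2,\sigma_{\max}^2]$, where $\sigma_{\min}>0$.

### C. Estimation of SNR

The signal variance of feature $i$ is $\theta_i=(WW^\top)_{ii}$, and $\mathrm{SNR}_i=\theta_i/\sigma_i^2$. Hats denote the same quantities computed from the estimates. The selection rule keeps the $m$ features with the largest $\widehat{\mathrm{SNR}}_i$.

## IV. Theoretical Analysis

Define
$$E=\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I,\qquad \eta=\|E\|,\qquad h(t)=2\sqrt{t/n}+2t/n .$$
The following classical facts are the only tail bounds we need. All proofs are in the Supplementary section.

**Lemma 1 (Relative Sample Variance Error).** *Let $t>0$.*

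*(a) For each fixed $v\neq0$, $\ \mathbb P\big(|v^\top(\hat\Sigma-\Sigma)v|>h(t)\,v^\top\Sigma v\big)\le2e^{-t}$.*

*(b) $\mathbb P\big(\eta>2h(3d+t)\big)\le e^{-t}$.*

### A. PPCA

In this subsection $\Psi=\sigma^2I$ and the estimates are given by (1). For $\delta\in(0,1)$, put
$$t=\ln(2/\delta),\qquad q=\frac{4r(\Sigma)+t}{n},\qquad H=h(3d+t).$$

**Theorem 1 (PPCA Signal Variance Estimation Error Bound).** *Fix a feature $i$. With probability at least $1-\delta$,*
$$|\hat\theta_i-\theta_i|\le\Sigma_{ii}\,h\big(\ln(4/\delta)\big)+2\sigma^2H. \tag{2}$$
*If $n\ge\max\{8\ln(4/\delta),\,4r(\Sigma)+t\}$, then on the same event*
$$|\hat\theta_i-\theta_i|\le\min\big\{12\|\Sigma\|\sqrt q,\ 2\Sigma_{ii}\big\}. \tag{3}$$

**Relation to the original statement.** Theorem 4 of [1] assumes $n>\max\{\frac8c\ln(4/\delta),\,4r(\Sigma)+t\}$. It concludes that, with probability at least $1-\delta$,
$$|\hat\theta_i-\theta_i|\le\Sigma_{ii}\sqrt{\frac{2\ln(4/\delta)}{cn}}+\min\Big\{\frac{160}3\|\Sigma\|\sqrt q,\ 2\Sigma_{ii}\Big\}. \tag{4}$$
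Here $c>0$ is a universal constant for which Bernstein's inequality
$$\mathbb P(|\chi_n^2/n-1|\ge u)\le2\exp\big(-cn\min\{u^2/2,\,u/4\}\big)$$
holds. Any such $c$ is at most $1/2$. Indeed, taking $u=z\sqrt{2/n}$ and $n\to\infty$ gives $\mathbb P(|\mathcal N(0,1)|\ge z)\le2e^{-cz^2}$ for all $z>0$.

The hypothesis of [1] therefore implies ours, and (3) implies (4). Theorem 1 thus contains the original theorem for every admissible $c$, including the regime $d\gg n$.

**On the net argument.** Some bound on an extreme eigenvalue is unavoidable. For $W=0$ and $r=d-1$, formula (1) gives $\hat\theta_i=\hat\Sigma_{ii}-l_d$. The theorem then controls the smallest eigenvalue of a white Wishart matrix.

**Corollary 1 (Non-Asymptotic Feature Recovery for PPCA).** *Let $S=\{i:\theta_i>0\}$ have $m$ elements. Suppose that*
$$n\ge16\ln(4d/\delta)\qquad\text{and}\qquad\min_{s\in S}\mathrm{SNR}_s>16H. \tag{5}$$
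*Then, with probability at least $1-\delta$, the $m$ largest values of $\hat\theta_i$ occur exactly on $S$. The same holds for $\widehat{\mathrm{SNR}}_i$ whenever it is defined, that is, whenever $\hat\sigma^2>0$.*

The hypotheses of [1, Corollary 1] imply (5), as we check after the proof.

### B. LFA

We fix $r$ and assume the following, with positive constants $C_W$ and $\kappa$.

- **(A1)** Every row of $W$ has norm at most $C_W$, and $W^\top\Psi^{-1}W\succeq\kappa d\,I_r$.
- **(A2)** Every true noise variance $\sigma_j^2$ lies in $[\sigma_{\min}^2,\sigma_{\max}^2]$.

For large $d$, these follow from the assumptions of [1, Theorem 5]. The fourth-order condition on the loadings made there is not needed.

**Theorem 2 (LFA Signal Variance and SNR Estimation Error).** *Under (A1)–(A2) there are constants $C$ and $d_0$, depending only on $r,C_W,\kappa,\sigma_{\min},\sigma_{\max}$, with the following property. For all $d\ge d_0$, $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
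$$\max_i\Big(|\hat\theta_i-\theta_i|+|\hat\sigma_i^2-\sigma_i^2|+|\widehat{\mathrm{SNR}}_i-\mathrm{SNR}_i|\Big)\le C\sqrt{\frac d{n\delta}} .$$

This gives the $O_p(\sqrt{d/n})$ rates of [1, Theorem 5]. For the likelihood maximizer, it also gives a finite-sample bound on the noise variance error, which [1] left open.

**On the estimator.** The proof uses two properties of the estimate: its likelihood is at least that of the true parameters, and it is stationary in $\hat W$. Stationarity alone cannot suffice, since $\hat W=0$, $\hat\Psi=D(\hat\Sigma)$ is a stationary point.

## V. Conclusion

The PPCA error bound of Kansabanik and Barbu follows from a multiplicative bound on the discarded eigenvalues and the inequality $d\sigma^2\le\operatorname{tr}\Sigma$. Their LFA rate follows from one likelihood comparison.

The LFA result has two limitations. It does not cover arbitrary limit points of the EM algorithm. It also does not recover the sharper $n^{-1/2}$ limit laws for individual parameters in [12].

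## VI. Supplementary

### A. Proofs for PPCA

**Proof of Lemma 1.** (a) The ratio $Y=v^\top\hat\Sigma v/v^\top\Sigma v$ is distributed as $\chi_n^2/n$, so $\mathbb Ee^{\lambda nY}=(1-2\lambda)^{-n/2}$ for $\lambda<1/2$. Markov's inequality with $\lambda=(1-1/y)/2$ bounds both $\mathbb P(Y\ge y)$ for $y>1$ and $\mathbb P(Y\le y)$ for $0<y<1$ by $e^{-n(y-1-\ln y)/2}$.

Let $a=\sqrt{t/n}$. We have $y-1-\ln y\ge2a^2$ at $y=1+2a+2a^2$, because then $y\le e^{2a}$. The same inequality holds at $y=1-2a$ if this is positive, and otherwise the lower tail is empty. Each tail thus has probability at most $e^{-t}$.

(b) Take a maximal $\frac14$-separated subset $V$ of the unit sphere. The balls of radius $\frac18$ around its points are disjoint and lie in a ball of radius $\frac98$, so $|V|\le9^d$. Choose a unit vector $u$ with $|u^\top Eu|=\eta$, and $v\in V$ within $\frac14$ of $u$. Then
$$|u^\top Eu-v^\top Ev|=|(u-v)^\top E(u+v)|\le\eta/2,$$
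so $\eta\le2\max_{v\in V}|v^\top Ev|$. Apply (a), with $3d+t$ in place of $t$, to the vectors $\Sigma^{-1/2}v$ for $v\in V$. The total failure probability is at most $2\cdot9^de^{-3d-t}\le e^{-t}$, since $18<e^3$. ∎

**Proof of Theorem 1.** By the definition of $\eta$,
$$(1-\eta)\Sigma\preceq\hat\Sigma\preceq(1+\eta)\Sigma .$$
On $\ker W^\top$, which has codimension at most $r$, we have $v^\top\Sigma v=\sigma^2\|v\|^2$. The min-max principle gives $l_{r+1}\le(1+\eta)\sigma^2$. Also $l_d\ge(1-\eta)\sigma^2$. For $\eta\le1$ this follows from $\Sigma\succeq\sigma^2I$, and for $\eta>1$ it is trivial.

By (1), the eigenvalues of $N=\hat\Sigma-\hat W\hat W^\top$ are $l_{r+1},\dots,l_d$ and their mean. Hence $N\succeq0$ and $\|N-\sigma^2I\|\le\sigma^2\eta$. Since $\hat\theta_i=\hat\Sigma_{ii}-N_{ii}$ and $\theta_i=\Sigma_{ii}-\sigma^2$, we obtain
$$|\hat\theta_i-\theta_i|\le|\hat\Sigma_{ii}-\Sigma_{ii}|+\sigma^2\eta,\qquad 0\le\hat\theta_i\le\hat\Sigma_{ii}. \tag{6}$$

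By Lemma 1, each of the inequalities
$$|\hat\Sigma_{ii}-\Sigma_{ii}|\le\Sigma_{ii}\,h\big(\ln(4/\delta)\big),\qquad\eta\le2H$$
fails with probability at most $\delta/2$. Together with (6), this proves (2).

Now assume the condition on $n$. Then $h(\ln(4/\delta))\le2/\sqrt8+2/8<1$, so both $\hat\theta_i$ and $\theta_i$ lie in $[0,2\Sigma_{ii}]$. This is the second bound in (3).

For the first bound, note that $q\le1$. Whenever $0<s\le\|\Sigma\|$, $w>0$ and $sw\le4\operatorname{tr}\Sigma+\|\Sigma\|t=n\|\Sigma\|q$, we have
$$s\,h(w)=2\sqrt{s\cdot sw/n}+2sw/n\le4\|\Sigma\|\sqrt q. \tag{7}$$
This applies to $(s,w)=(\Sigma_{ii},\,\ln2+t)$. It also applies to $(s,w)=(\sigma^2,\,3d+t)$, because $d\sigma^2\le\operatorname{tr}\Sigma$. The right side of (2) is therefore at most $(4+8)\|\Sigma\|\sqrt q$. ∎

**Proof of Corollary 1.** Let $a=h(\ln(4d/\delta))$. Then $a\le5/8$ by (5), and $a\le H$ because $\ln(2d)\le3d$. By Lemma 1 and a union bound, with probability at least $1-\delta$ we have $\eta\le2H$ and $|\hat\Sigma_{ii}-\Sigma_{ii}|\le a\Sigma_{ii}$ for all $i$. On this event, (6) gives
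$$|\hat\theta_i-\theta_i|\le a(\theta_i+\sigma^2)+2\sigma^2H\le\tfrac58\theta_i+3\sigma^2H .$$
Thus $\hat\theta_j\le3\sigma^2H$ for $j\notin S$, while $\hat\theta_s\ge\frac38\theta_s-3\sigma^2H>3\sigma^2H$ for $s\in S$. Division by $\hat\sigma^2>0$ preserves the order. ∎

**Comparison with [1, Corollary 1].** Write $\Sigma_{\max}=\max_i\Sigma_{ii}$. That corollary assumes $n>\frac8c\ln(4d/\delta)$, $q<1$, and a gap condition that implies
$$\min_{s\in S}\theta_s>2\min\big\{\tfrac{160}3\|\Sigma\|\sqrt q,\ 2\Sigma_{\max}\big\}.$$
Since $c\le1/2$, the first part of (5) holds. Since $\theta_s\le\Sigma_{\max}$, the gap condition forces $\min_{s\in S}\theta_s>\frac{320}3\|\Sigma\|\sqrt q$. By (7), $16\sigma^2H\le64\|\Sigma\|\sqrt q$, so the second part of (5) holds as well.

### B. Proof for LFA

**Proof of Theorem 2.** The symbol $\lesssim$ hides constants that depend only on $r,C_W,\kappa,\sigma_{\min},\sigma_{\max}$. Divide feature $j$ by $\sigma_j$. This shifts $\ell$ by a constant, preserves the SNRs, and changes the variances by bounded factors. We may therefore assume
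$$\Psi=I,\qquad W^\top W\succeq\kappa d\,I,\qquad\Sigma_{ii}\lesssim1,\qquad b^{-1}I\preceq\hat\Psi\preceq bI,$$
where $b=\sigma_{\max}^2/\sigma_{\min}^2$. The quantities $E$ and $\eta$ now refer to the rescaled data. Put
$$M=\hat W\hat W^\top+\hat\Psi,\qquad K=\Sigma^{1/2}M^{-1}\Sigma^{1/2},\qquad\rho=\|K-I\|_F .$$
If $\rho\le\frac12$, then $K\preceq2I$ and $\|K^{-1}-I\|\le2\rho$. In that case, for all vectors $u,v$,
$$\Sigma\preceq2M,\qquad|u^\top(M-\Sigma)v|\le2\rho\sqrt{u^\top\Sigma u\cdot v^\top\Sigma v}. \tag{8}$$

*Step 1: $\|\hat\Psi-I\|\lesssim\rho$.* This is trivial if $\rho>\frac12$, so assume $\rho\le\frac12$. Choose $j$ with $|\hat\sigma_j^2-1|=\|\hat\Psi-I\|$. Let $\Pi$ be the orthogonal projection onto the column space of $W$, so that $\kappa d\,\Pi\preceq WW^\top$.

Since $\|\Pi e_j\|^2\le\theta_j/(\kappa d)$, for large $d$ the unit vector $u$ in the direction of $(I-\Pi)e_j$ satisfies
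$$W^\top u=0,\qquad\|u-e_j\|\lesssim d^{-1/2}.$$
The span of $u$ and the columns of $W$ has dimension $r+1$. It therefore contains a unit vector $v$ with $\hat W^\top v=0$ and $u^\top v\ge0$. By (8),
$$\kappa d\,\|\Pi v\|^2\le v^\top\Sigma v\le2v^\top Mv=2v^\top\hat\Psi v\le2b .$$
Since $v=\Pi v+\sqrt{1-\|\Pi v\|^2}\,u$, we also get $\|v-e_j\|\lesssim d^{-1/2}$.

Choose $d_0$ so that $\|u-e_j\|+\|v-e_j\|\le\frac12$ for $d\ge d_0$. Both low-rank terms vanish in $u^\top(M-\Sigma)v$, and $u^\top\Sigma u=1$. Hence, by (8),
$$\tfrac12\|\hat\Psi-I\|\le|u^\top(\hat\Psi-I)v|=|u^\top(M-\Sigma)v|\le2\rho\sqrt{2b}.$$

*Step 2: $\min\{\rho,1\}\lesssim\tau$, where $\tau=\eta+\|D(E)\|_F$.* The three factors of $K$ differ from $I$, $\hat\Psi^{-1}$ and $I$, respectively, by matrices of rank at most $r$. Thus $K-I=\Delta+R$, where $\Delta=\hat\Psi^{-1}-I$ is diagonal and $\operatorname{rank}R\le3r$. Step 1 gives, in turn,
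$$\|\Delta\|\lesssim\rho,\qquad\|R\|\le\rho+\|\Delta\|\lesssim\rho,\qquad\|\Delta\|_F\le\rho+\sqrt{3r}\,\|R\|\lesssim\rho .$$
The inequality $\ell(M)\le\ell(\Sigma)$ can be written as $\operatorname{tr}(K-I)-\ln\det K\le-\operatorname{tr}((K-I)E)$. Therefore
$$\operatorname{tr}(K-I)-\ln\det K\le\|\Delta\|_F\|D(E)\|_F+3r\|R\|\eta\lesssim\rho\tau .$$
Each eigenvalue $k$ of $K$ lies in $(0,1+\rho]$, so
$$k-1-\ln k=\int_1^k\frac{s-1}s\,ds\ge\frac{(k-1)^2}{2(1+\rho)} .$$
Summing over the eigenvalues gives $\rho^2/(1+\rho)\lesssim\rho\tau$, which proves the claim.

*Step 3: the individual errors.* If $\rho\le\frac12$, then (8) and Step 1 give
$$|\hat\theta_i-\theta_i|\le|M_{ii}-\Sigma_{ii}|+|\hat\sigma_i^2-1|\lesssim\rho .$$
If $\rho>\frac12$, we use stationarity in $\hat W$, which reads $\hat W=\hat\Sigma B$ with $B=M^{-1}\hat W$. Then $B^\top\hat\Sigma B=\hat W^\top M^{-1}\hat W\preceq I$, so $\hat\theta_i=\|B^\top\hat\Sigma e_i\|^2\le\hat\Sigma_{ii}$. It follows that $|\hat\theta_i-\theta_i|\le\Sigma_{ii}+|\hat\Sigma_{ii}-\Sigma_{ii}|$.

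Put $\xi^2=\sum_j(\hat\Sigma_{jj}/\Sigma_{jj}-1)^2$. In both cases, Steps 1 and 2 yield
$$|\hat\theta_i-\theta_i|+|\hat\sigma_i^2-1|\lesssim\min\{\rho,1\}+\xi\lesssim\min\{\eta,1\}+\|D(E)\|_F+\xi . \tag{9}$$
The SNR error obeys the same bound, because
$$|\hat\theta_i/\hat\sigma_i^2-\theta_i|\le b\big(|\hat\theta_i-\theta_i|+\theta_i|\hat\sigma_i^2-1|\big).$$

Finally, $\chi_n^2/n$ has variance $2/n$, so $\mathbb E\xi^2=\mathbb E\|D(E)\|_F^2=2d/n$. By Markov's inequality, each of $\xi$ and $\|D(E)\|_F$ exceeds $\sqrt{6d/(n\delta)}$ with probability at most $\delta/3$. By Lemma 1(b), outside an event of probability $\delta/3$,
$$\min\{\eta,1\}\le8\sqrt{\frac{3d+\ln(3/\delta)}n}\le8\sqrt{\frac{6d}{n\delta}} .$$
Substituting these three bounds into (9) completes the proof. ∎
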